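\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\title{Detection boundary for community structure in nonnegatively weighted networks with severe degree heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many networks have edge weights of unknown distribution and degrees that differ by orders of magnitude. Yuan, Hossain and Shang proposed the Weighted Signed-Triangle (WST) test and an empirical likelihood (EL) test for community structure, assuming bounded tenth moments and comparable degree parameters. In this paper, we remove the lower bound on the degree parameters $W$. The weights are nonnegative and their $q$th moments, $q\geq2$, obey a known bound. We show that detection is then governed by the $\ell^{2q/(q-1)}$ norm of $W$, in place of the $\ell^2$ norm that governs unweighted networks. For sparse networks with diverging effective degree and comparable block means, we find the detection boundary exactly for two communities, and up to a constant for any fixed number. If the effective degree is $\omega(\log^2n)$, a polynomial-time test with finite-sample level attains the same upper bound without knowing $W$. In contrast, we give an example that lies above the boundary by a factor $n^{1/q-o(1)}$, in which the powers of the WST test and the EL test tend to the nominal level.
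\end{abstract}

\section{Introduction}

A weighted network records how strongly each pair of nodes interacts. The weights may be numbers of joint papers, volumes of trade or flows of biomass. Such weights are nonnegative, and their distribution is seldom known. The nodes also differ greatly in how active they are. Degree-corrected block models \cite{KN11,Q21} account for this by giving each node $i$ its own parameter $w_i$.

Before the nodes are divided into communities, it is natural to test whether any communities exist. For unweighted networks, this question is well understood. In the homogeneous model with two communities, counts of long cycles give consistent tests down to the Kesten--Stigum threshold \cite{MNS15,B18}. Subgraph-count tests that allow for degree parameters were developed in \cite{GL17,JKL18}. Jin, Ke and Luo \cite{JKL21} allowed severe degree heterogeneity. They showed that the order of the detection boundary depends on $W=(w_1,\dots,w_n)$ through $\|W\|_2$, and that signed polygons attain it without knowing $W$. The second moment of the degree parameters also determines the reconstruction bound in \cite{GLM18}.

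Less is known for weighted networks. Parametric families of weights were treated in \cite{YYS22,YS22}. For a rank-one signal in noise of unknown law with a common variance bound, self-avoiding walks reach the spectral threshold \cite{DHS20}. Yuan, Hossain and Shang \cite{YHS23} considered a degree-corrected model that specifies only the means of the weights and bounds their tenth moments. They introduced the Weighted Signed-Triangle (WST) test and the Empirical Likelihood (EL) test, and analysed both when all $w_i$ lie between two positive constants. In view of \cite{JKL21}, one might expect that the lower bound on $w_i$ can be removed, that $\|W\|_2$ then determines the boundary, and that the exponent ten is only technical.

In this paper, we show that all three expectations fail. Suppose the weights are nonnegative and their $q$th moments obey a known bound, where $q\geq2$. A pair of nodes with a small mean weight can then have a variance much larger than that mean, and $q$ determines how much larger. We obtain three results. (a) The detection boundary depends on $W$ through $\|W\|_{2q/(q-1)}$, which is $\|W\|_{20/9}$ for tenth moments. For sparse networks with diverging effective degree and comparable block means, our bounds match exactly for two communities and up to a constant for any fixed number. (b) If the effective degree is $\omega(\log^2n)$, the upper bound is attained in polynomial time without knowing $W$. The main work is to estimate $W$ in the relevant norm, because the observed degrees need not be close to their means. (c) The WST test and the EL test can be asymptotically powerless at a factor $n^{1/q-o(1)}$ above the boundary, even when their null limits remain valid.

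Section \ref{main} states the lower bound and constructs the test. Section \ref{examples} contains the examples and examines the assumptions. Section \ref{proof} gives the proofs.

\medskip
\noindent
{\bf Notation:} The symbols $O,o,\Theta,\omega,O_P,o_P$ refer to $n\to\infty$, and $\Rightarrow$ denotes convergence in distribution. We write $[n]=\{1,\dots,n\}$, $I[\cdot]$ for an indicator, $|S|$ for the size of a set and $\|\cdot\|_a$ for the $\ell^a$ norm. The positive constants $c,C$ may change from line to line. We set $0^0=1$. An event holds with high probability if its probability tends to one.

\section{Main results}\label{main}

A weighted network on $[n]$ is represented by a symmetric matrix $A$ with zero diagonal. Throughout, the integer $k_0\geq2$ and the number $q\in[2,\infty)$ are fixed. The other model parameters may depend on $n$.

\begin{Definition}\label{def}
Let $p_n\in(0,1]$, $M>0$, $\theta>0$, $\tau\in\mathbb{R}$ and $W\in[0,\infty)^n$. Put $\rho=\tau/\theta$, and let $g_-\leq g_+$ be the two numbers $1-\rho$ and $1+(k_0-1)\rho$. Assume $g_-\geq0$ and $g_+\theta w_i^2\leq M$ for all $i$. The class $\mathcal{G}_q(p_n,W,\theta,\tau)$ consists of all laws of $A$ obtained as follows. The labels $Z_1,\dots,Z_n$ are independent and uniform on $[k_0]$. For $i<j$, $A_{ij}=\xi_{ij}B_{ij}$, where the $\xi_{ij}$ are independent Bernoulli$(p_n)$ variables, independent of $(Z,B)$. Given $Z$, the $B_{ij}$ are independent and nonnegative, with
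\[
\E[B_{ij}|Z]=w_iw_j\theta_{ij},\qquad \theta_{ij}=\theta+\tau\big(k_0I[Z_i=Z_j]-1\big),\qquad \E[B_{ij}^q|Z]\leq M^q .
\]
\end{Definition}

For $q=10$, this is the model of \cite{YHS23} with nonnegative weights and an explicit moment bound. The laws of the weights may differ from pair to pair. Jensen's inequality already forces $g_+\theta w_iw_j\leq M$ for $i\neq j$, so the upper bound on $W$ restricts at most its largest entry. No positive lower bound is imposed.

The hypotheses of interest are
\[
H_0:\ \tau=0,\hskip 2cm H_1:\ \tau\neq0 .
\]
Given $q,p_n,M$, let $\mathcal{P}_0$ be the union of the classes $\mathcal{G}_q(p_n,W,\theta,0)$ over all $W$ and $\theta$. The minimax error against given alternative parameters is
\[
\mathcal{E}_n=\inf_\phi\Big\{\sup_{P\in\mathcal{P}_0}\E_P[\phi]+\sup_{P\in\mathcal{G}_q(p_n,W,\theta,\tau)}\E_P[1-\phi]\Big\},
\]
where $\phi$ ranges over all tests, possibly randomized. Define
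\begin{equation}\label{snr}
r=\frac{q}{q-1},\qquad u_i=\sqrt{p_n}\Big(\frac{\theta w_i^2}{M}\Big)^{r/2},\qquad D_n=\sum_iu_i^2,\qquad \Lambda_n=\frac{\tau^2}{\theta^2}D_n .
\end{equation}
Thus $1<r\leq2$ and $D_n=p_n(\theta/M)^r\|W\|_{2r}^{2r}$. We call $D_n$ the effective degree and $\Lambda_n$ the signal-to-noise ratio. We call the network sparse if $u_{\max}=\max_iu_i\to0$, which holds whenever $p_n\to0$. The block means are comparable if $\liminf g_->0$.

\begin{Theorem}\label{lower}
Suppose $\limsup g_+\big\{\binom{k_0}{2}\Lambda_n+u_{\max}^2\big\}<1$. Then $\liminf\mathcal{E}_n>0$. If in addition $\Lambda_n\to0$, then $\mathcal{E}_n\to1$. Both statements remain true when the null is restricted to the same $W$ and $\theta$ as the alternative.
\end{Theorem}

In the networks used to prove Theorem \ref{lower}, pairs with smaller mean weights have rarer and heavier edges. The proof combines two-point laws, familiar from heavy-tailed mean estimation \cite{DLLO16}, with the sub-Gaussian second moment method of \cite{PWBM18}.

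Next we construct a matching test. Let
\[
X=\frac{A}{Mp_n^{1/q}},\qquad v_i=u_i^{1/r}\in[0,1],\qquad g_{ij}=\theta_{ij}/\theta .
\]
Then $v$ is proportional to $W$, and
\begin{equation}\label{normal}
\E[X_{ij}|Z]=v_iv_jg_{ij},\qquad \E[X_{ij}^q|Z]\leq1 .
\end{equation}
The ideal test gives node $i$ the weight $v_i^{r-1}$. The degree of $i$ is not a safe estimate of $v_i$, since most of its mean may be carried by edges too rare to be observed. We therefore first select reference sets to which the degrees of the relevant nodes do concentrate. Fix a level $\alpha\in(0,1)$, a number $\varepsilon\in(0,1/4)$, an even integer $\ell\geq4$ and a constant $K\geq1$.

\medskip
\noindent{\bf Step 1 (reference sets).} Assign the nodes independently to groups $V_0,\dots,V_4$, with probability $1-4\varepsilon$ for $V_0$ and $\varepsilon$ for each other group. For $t\in[4]$ and $h,m\in[n]$, the $(h,m)$-core of $V_t$ is the largest $S\subset V_t$ such that
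\[
\sum_{j\in S}\min\{X_{ij}/h,1\}\geq m\quad\text{for all }i\in S.
\]
Like the cores of \cite{S83}, it is found by repeatedly deleting a node that violates the inequality. Call it admissible if $S\neq\emptyset$ and $m\geq8\log(en/|S|)$. Let $S_t$ be an admissible core of $V_t$ that maximizes the score $|S|^{2-r}(mh)^r$.

\medskip
\noindent{\bf Step 2 (node weights).} For $i\in V_0$, let $d_{it}=\sum_{j\in S_t}X_{ij}$. Write $X(S,S')=\sum_{i\in S,j\in S'}X_{ij}$, and put
\begin{equation}\label{vhat}
\hat v_i=\min\Bigg\{1,\Big(\frac{d_{i1}d_{i2}d_{i3}d_{i4}}{X(S_1,S_2)X(S_3,S_4)}\Big)^{1/4}\Bigg\},\qquad a_i=\hat v_i^{\,r-1}.
\end{equation}
If some $S_t$ does not exist or the denominator is zero, set all $a_i=0$.

\medskip
\noindent{\bf Step 3 (cycles).} For $i,j\in V_0$, let $Y_{ij}=a_ia_jX_{ij}$, and write $Y(i_1,\dots,i_k)=Y_{i_1i_2}Y_{i_2i_3}\cdots Y_{i_ki_1}$. With sums over ordered tuples of distinct nodes of $V_0$, define
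\begin{gather*}
U_n=\sum\big\{Y(i_1,\dots,i_\ell)Y(i_{\ell+1},\dots,i_{2\ell})-Y(i_1,\dots,i_{2\ell})\big\},\\
N_n=\sum Y(i_1,i_2,i_3),\qquad H_n=\sum_{i\in V_0}a_i^{2q},\qquad L_n=\max\{N_n^{1/3},H_n,K\}.
\end{gather*}
The Reweighted Cycle (RC) test rejects $H_0$ if
\begin{equation}\label{reject}
U_n\geq6\sqrt{\ell/\alpha}\;L_n^{3\ell/2}.
\end{equation}

The RC test takes $O(n^{2\ell})$ arithmetic operations. Of the model parameters, it uses only $q$ and $Mp_n^{1/q}$. By the oracle RC test we mean the version with $a_i=v_i^{r-1}$, where $v$ is computed from the alternative of interest.

The statistic $U_n$ compares two disjoint cycles with one cycle of twice the length. Cancelling degree parameters by comparing subgraph counts is an idea of \cite{GL17,JKL18}, and squared triangle counts are compared with hexagon counts in \cite{YW21}. Because the nodes are distinct, $U_n$ is a sum of products of Spearman's tetrad differences \cite{S27}. Its null mean is therefore exactly zero, however inaccurate $\hat v$ may be.

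\begin{Theorem}\label{size}
There is $K=K(\ell,\alpha)$ such that, for every $n$ and every law in $\mathcal{P}_0$, the RC test and the oracle RC test each reject with probability at most $\alpha$.
\end{Theorem}

From now on, $K$ is this constant.

\begin{Theorem}\label{power}
Let $A$ follow any sequence of laws in $\mathcal{G}_q(p_n,W,\theta,\tau)$. Suppose $D_n\to\infty$, $\liminf g_->0$, and
\begin{equation}\label{cond}
D_n=\omega(\log^2n)\qquad\text{or}\qquad \max_iw_i=O(\min_iw_i).
\end{equation}
(a) If $\Lambda_n\to\infty$, the power of the RC test tends to one for every fixed $\varepsilon$ and $\ell$.

\noindent
(b) For every $\delta>0$, there are $\varepsilon$ and $\ell$, depending only on $\delta$ and $\alpha$, such that the power is at least $1-\alpha-o(1)$ whenever $\liminf\Lambda_n\geq1+\delta$.

\noindent
For the oracle RC test, (a) and (b) hold without (\ref{cond}).
\end{Theorem}

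If $D_n\to\infty$ and $\Lambda_n$ is bounded, then $\rho\to0$ and $g_+\to1$. Since $\alpha$ is arbitrary, Theorems \ref{lower}--\ref{power} give the following boundary.

\begin{Corollary}\label{boundary}
Suppose $D_n\to\infty$, $u_{\max}\to0$ and $\liminf g_->0$. Then $\mathcal{E}_n\to0$ if $\liminf\Lambda_n>1$, and $\liminf\mathcal{E}_n>0$ if $\limsup\Lambda_n<1/\binom{k_0}{2}$. In particular, for $k_0=2$ the sharp boundary for consistent testing is
\[
\frac{\tau^2}{\theta^2}\,p_n\sum_{i=1}^n\Big(\frac{\theta w_i^2}{M}\Big)^{q/(q-1)}=1 .
\]
\end{Corollary}

When $\theta$, $M$ and all $w_i$ are of constant order, $\Lambda_n=\Theta(np_n\tau^2)$. The power condition of \cite{YHS23} amounts to $np_n\tau^2\to\infty$ for fixed $k_0$. In the setting of Corollary \ref{boundary}, it can be relaxed to $np_n\tau^2\geq C$, but not to a smaller order. For general $W$, the boundary differs in order from the unweighted one in \cite{JKL21}, which corresponds to $r=1$.

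We do not determine the exact constant for $k_0\geq3$. We also do not know whether (\ref{cond}) can be removed when $W$ is unknown.

\section{Examples}\label{examples}

The RC test is conservative and is not tuned for small networks. We therefore compare the tests through explicit examples rather than simulation.

\subsection{Power-law degree parameters}

Let $k_0=2$, $q=10$, $M=1$, $\theta=1/2$, $p_n=1/\log n$ and $w_i=i^{-\beta}$. If $0<\beta<9/20$, Corollary \ref{boundary} places the boundary at
\[
\tau^2=\Theta\big(p_n^{-1}n^{-1+20\beta/9}\big).
\]
For Bernoulli weights, the criterion of \cite{JKL21} places it at $\tau^2=\Theta(p_n^{-1}n^{-1+2\beta})$. The two differ by a power of $n$.

Now let $9/20<\beta<1/2$ and $\tau=1/4$. Then $p_n\tau^2\|W\|_2^2$ and the smallest expected weighted degree are both $n^{1-2\beta-o(1)}$. However, $\Lambda_n\to0$. By Theorem \ref{lower}, no test is asymptotically better than guessing in the worst case.

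\subsection{The WST test and the EL test}

We recall the tests of \cite{YHS23}. Let $d_i=\sum_jA_{ij}$ and $b_i=d_i/(\sum_jd_j)^{1/2}$. For $i<j<k$, let $T_{ijk}=(A_{ij}-b_ib_j)(A_{jk}-b_jb_k)(A_{ki}-b_kb_i)$. Define
\[
\mathcal{T}_n=\frac{\sum T_{ijk}}{(\sum T_{ijk}^2)^{1/2}},\qquad
\mathcal{R}_n=\max\Big\{\prod\tbinom{n}{3}\pi_{ijk}:\ \sum\pi_{ijk}T_{ijk}=0\Big\},
\]
where the maximum is over probability vectors $(\pi_{ijk})$. The WST test refers $\mathcal{T}_n$ to $\mathcal{N}(0,1)$, and the EL test refers $-2\log\mathcal{R}_n$ to $\chi^2_1$.

\begin{Theorem}\label{fail}
Let $k_0=2$, $p_n=\theta=1$, $M=2$ and $\tau_0=(\log n)^{-8}$. For large $n$, there are $W\in(0,1]^n$ and laws in $\mathcal{G}_q(1,W,1,\tau)$, for $\tau=0$ and $\tau=\tau_0$, with the following properties. Under both laws,
\[
\mathcal{T}_n\Rightarrow\mathcal{N}(0,1),\qquad -2\log\mathcal{R}_n\Rightarrow\chi_1^2 .
\]
For $\tau=\tau_0$, we have $\Lambda_n\geq n^{1/q-o(1)}$, and the power of the RC test with $\ell=4$ tends to one.
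\end{Theorem}

In this example both tests have the correct asymptotic size. They lose their power because the noise from the many nodes with small $w_i$ hides the signal from the few nodes with large $w_i$.

\subsection{The moment bound and the sign of the weights}

The RC test relies on a known moment bound and on nonnegative weights. The next proposition shows why. Part (a) is the argument of Bahadur and Savage \cite{BS56}. Part (b) is a planted clique reduction in the spirit of \cite{MW15}; see \cite{JKTZ23} for a related barrier caused by small communities.

\begin{Proposition}\label{need}
(a) Let $\phi$ have level $\alpha$ on $\mathcal{P}_0$ and satisfy $\phi(cA)=\phi(A)$ for all $c>0$. Then its power is at most $\alpha$ against every law in Definition \ref{def}.

\noindent
(b) Allow signed weights in Definition \ref{def}, with $\E[|B_{ij}|^q|Z]\leq M^q$. Let $k_0=2$, $p_n=M=1$, $\theta=1/2$ and $\tau=1/4$. Suppose a test has level $\alpha$, and has power at least $1-\alpha$ whenever $W$ is the indicator of a set of $s$ nodes. Then, with $O(n^2)$ further operations, it detects a planted $s$-clique in $G(n,1/2)$ with both errors at most $\alpha$.
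\end{Proposition}

In (b), $\Lambda_n=\Theta(s)$. The planted clique conjecture says that this detection task cannot be done in polynomial time when $s\leq n^{1/2-\delta}$ for a fixed $\delta>0$ and $\alpha<1/3$. Under that conjecture, Theorems \ref{size} and \ref{power} have no polynomial-time analogue for signed weights.

\section{Proof of main results}\label{proof}

We work with (\ref{normal}). For a nonempty set $S$, let $v(S)=\sum_{i\in S}v_i$ and $Q(S)=v(S)^r/|S|^{r-1}$. For $i\in V_0$ and $k\in[k_0]$, put
\[
y_i=a_iv_i,\qquad \lambda_k=\sum_{i\in V_0,\,Z_i=k}y_i^2,\qquad \lambda=\sum_k\lambda_k,\qquad \lambda_-=k_0\min_k\lambda_k,
\]
and let $L_*=\max\{\lambda,H_n,K\}$. Let $\mathcal{F}$ be generated by $Z$, the partition, and the $X_{ij}$ with $\{i,j\}\not\subset V_0$. For both versions of the test, the $a_i$ are $\mathcal{F}$-measurable and lie in $[0,1]$.

We first state four lemmas. They are proved in Subsection \ref{lemmas}.

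\begin{Lemma}\label{holder}
A sum of $N$ independent nonnegative variables, each with $q$th moment at most one, has variance at most $\mu^{2-r}N^{r-1}$, where $\mu$ is the mean of the sum.
\end{Lemma}

\begin{Lemma}\label{core}
Under the assumptions of Theorem \ref{power}, including (\ref{cond}), there is a deterministic sequence $Q_n\to\infty$ such that
\begin{equation}\label{lownodes}
\sum_{i:\,u_iQ_n\leq D_n^{1/4}}u_i^2=o(D_n),
\end{equation}
and, with high probability, $S_1,\dots,S_4$ exist and satisfy $Q(S_t)\geq cQ_n$.
\end{Lemma}

\begin{Lemma}\label{weights}
Let $\kappa=g_+/g_-$. Under the assumptions of Theorem \ref{power},
\[
\max\{\lambda,H_n\}\leq(\kappa^6+o_P(1))D_n,\qquad \lambda_-\geq\big(\kappa^{-3}(1-4\varepsilon)-o_P(1)\big)D_n .
\]
For the oracle weights, these bounds hold without (\ref{cond}).
\end{Lemma}

\begin{Lemma}\label{moments}
For any $\mathcal{F}$-measurable $a_i\in[0,1]$,
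\begin{gather}
\E[U_n|\mathcal{F}]\geq\rho^\ell\big(2\lambda_-^{2\ell}-C\lambda^{2\ell-1}\big),\label{meanU}\\
\Var(U_n|\mathcal{F})\leq8\ell(g_+L_*)^{3\ell}+C(1+\rho^2L_*)^{\ell-1}L_*^{3\ell-1},\label{varU}\\
\E[N_n|\mathcal{F}]\leq(g_+\lambda)^3,\qquad \Var(N_n|\mathcal{F})\leq CL_*^4,\label{momN}
\end{gather}
where $C$ depends only on $\ell$ and $k_0$. Under $H_0$, $C$ depends only on $\ell$, and we have $\E[U_n|\mathcal{F}]=0$ and $\E[N_n|\mathcal{F}]\geq\lambda^3-3\lambda^2$.
\end{Lemma}

\subsection{Proof of Theorem \ref{lower}}

If $w_iw_j=0$, let $B_{ij}=0$. Otherwise put
\[
\pi_{ij}=g_+^{r-1}(\theta w_iw_j/M)^r,\qquad h_{ij}=\theta w_iw_j/\pi_{ij}.
\]
Let $B_{ij}\in\{0,h_{ij}\}$. The value $h_{ij}$ has probability $\pi_{ij}$ under $P_0$ and conditional probability $\pi_{ij}g_{ij}$ under $P_1$. We have $g_+\pi_{ij}=(g_+\theta w_iw_j/M)^r\leq1$. Since $(r-1)(q-1)=1$, we also have $g_+\pi_{ij}h_{ij}^q=M^q$. Hence $P_0\in\mathcal{G}_q(p_n,W,\theta,0)$ and $P_1\in\mathcal{G}_q(p_n,W,\theta,\tau)$.

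Under $P_0$, the entry $A_{ij}$ is nonzero with probability $\eta_{ij}=g_+^{r-1}u_iu_j\leq g_+u_iu_j$. Let $f_{ij}=k_0I[Z_i=Z_j]-1$, and define $f'_{ij}$ in the same way from an independent copy $Z'$. Then
\[
\E_{P_0}\Big[\Big(\frac{dP_1}{dP_0}\Big)^2\Big]=\E\prod_{i<j}\Big(1+\frac{\rho^2\eta_{ij}}{1-\eta_{ij}}f_{ij}f'_{ij}\Big)
\leq\E\exp\Big(\gamma_n\rho^2\sum_{i<j}u_iu_jf_{ij}f'_{ij}\Big),
\]
where $\gamma_n=g_+/(1-g_+u_{\max}^2)$. The inequality follows by comparing the two expansions term by term. Indeed, every mixed moment of the $f_{ij}f'_{ij}$ is the square of a mixed moment of the $f_{ij}$, and so is nonnegative.

Choose $x_1,\dots,x_{k_0}\in\mathbb{R}^{k_0-1}$ with $\langle x_k,x_l\rangle=k_0I[k=l]-1$, and let $\zeta_i=x_{Z_i}\otimes x_{Z'_i}$. The $\zeta_i$ are independent and centred, and $\langle\zeta_i,\zeta_j\rangle=f_{ij}f'_{ij}$. Their support has squared diameter $2k_0(k_0-1)$. Let $\Xi$ be a standard Gaussian vector of dimension $(k_0-1)^2$. By Hoeffding's lemma, the last expectation is at most
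\begin{align*}
\E\exp\Big(\frac{\gamma_n\rho^2}{2}\Big\|\sum_iu_i\zeta_i\Big\|_2^2\Big)
&=\E\exp\Big(\sqrt{\gamma_n}\,\rho\sum_iu_i\langle\Xi,\zeta_i\rangle\Big)\\
&\leq\E\exp\Big(\tfrac12\tbinom{k_0}{2}\gamma_n\Lambda_n\|\Xi\|_2^2\Big)
=\Big(1-\tbinom{k_0}{2}\gamma_n\Lambda_n\Big)^{-(k_0-1)^2/2}.
\end{align*}
The assumption implies that $\gamma_n$ is bounded and that $\limsup\binom{k_0}{2}\gamma_n\Lambda_n<1$. The Cauchy--Schwarz inequality now gives $\E_{P_1}[\phi]\leq C(\E_{P_0}[\phi])^{1/2}$ for every test, so $\liminf\mathcal{E}_n>0$. If $\Lambda_n\to0$, the second moment tends to one. The total variation distance then tends to zero, and $\mathcal{E}_n\to1$.
\qed

\subsection{Proof of Theorem \ref{size}}

Condition on $\mathcal{F}$. By Lemma \ref{moments}, $U_n$ has mean zero, and its variance is at most $9\ell L_*^{3\ell}$ if $K$ is large.

If $L_*\neq\lambda$, then $L_n\geq L_*$. If $L_*=\lambda$, then $\lambda\geq K$. For large $K$, Chebyshev's inequality gives
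\[
\PP(N_n<2^{-1/\ell}\lambda^3\,|\,\mathcal{F})\leq C/K^2\leq\alpha/2 .
\]
In either case, $L_n^{3\ell}\geq L_*^{3\ell}/2$ with conditional probability at least $1-\alpha/2$. On this event, (\ref{reject}) implies $U_n^2\geq18\ell L_*^{3\ell}/\alpha$. The latter has conditional probability at most $\alpha/2$.
\qed

\subsection{Proof of Theorem \ref{power}}

The sequence $\kappa$ is bounded, and $g_+\leq\kappa$. By Lemma \ref{weights} and (\ref{momN}), both $L_n$ and $g_+L_*$ are at most $(\kappa^7+o_P(1))D_n$. Let $\widetilde U_n=U_n/D_n^{3\ell/2}$. By (\ref{meanU}) and (\ref{varU}),
\begin{align*}
\E[\widetilde U_n|\mathcal{F}]&\geq(2-o_P(1))\big\{\kappa^{-12}(1-4\varepsilon)^4\Lambda_n\big\}^{\ell/2},\\
\Var(\widetilde U_n|\mathcal{F})&\leq8\ell\kappa^{21\ell}+o_P\big((1+\Lambda_n)^{\ell-1}\big).
\end{align*}
The critical value for $\widetilde U_n$ is at most $6\sqrt{\ell/\alpha}\,\kappa^{21\ell/2}+o_P(1)$. If $\Lambda_n\to\infty$, the mean dominates both the standard deviation and the critical value. This proves (a).

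For (b), choose $\varepsilon$ with $\gamma:=(1+\delta)(1-4\varepsilon)^4>1$. Then choose an even $\ell\geq4$ with $2\gamma^{\ell/2}\geq9\sqrt{\ell/\alpha}$. By passing to subsequences and using (a), we may assume that $\Lambda_n$ is bounded. Then $\rho\to0$ and $\kappa\to1$. The conditional mean exceeds the bound on the critical value by at least $3\sqrt{\ell/\alpha}-o_P(1)$, and the conditional variance is at most $8\ell+o_P(1)$. By Chebyshev's inequality, the type II error is at most $8\alpha/9+o(1)$.
\qed

\subsection{Proof of Theorem \ref{fail}}

Let $\bar d=\log^2n$, so that $\tau_0=\bar d^{-4}$. Put $p_0=\bar d/n$, $h=p_0^{-1/q}$ and $s=\lfloor\tau_0^2h\rfloor$. Set $w_i=1$ for $i\leq s$, and $w_i^2=hp_0/(1-\tau_0)$ for $i>s$. Let $G$ be the adjacency matrix of an Erd\H{o}s--R\'enyi graph on $\{s+1,\dots,n\}$ with edge probability $p_0$, independent of $Z$ and padded with zeros. Code the labels as $z_i=\pm1$, and define
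\[
B_{ij}=\begin{cases}w_iw_j(1+\tau z_iz_j),&\min\{i,j\}\leq s,\\
hG_{ij}+w_iw_j(\tau_0+\tau z_iz_j),&\min\{i,j\}>s.\end{cases}
\]
These weights are nonnegative and have the required means. Since $h^qp_0=1$, the moment bound holds with $M=2$ for large $n$. Moreover, $D_n\geq2^{-r}s=n^{1/q-o(1)}$. For $\tau=\tau_0$ this gives $\Lambda_n\geq n^{1/q-o(1)}$, and Theorem \ref{power}(a) applies.

Both $\mathcal{T}_n$ and $\mathcal{R}_n$ are scale invariant, so we compute $d_i$, $b_i$ and $T_{ijk}$ from $A/h$. Let $d_i^0$, $b_i^0$ and $T^0_{ijk}$ be the same quantities for $G$. Let $x=W/\sqrt h$, and let $x'$ agree with $x$ on $[s]$ and vanish elsewhere. For large $n$,
\[
\|x\|_2^2=O(\bar d),\qquad \|x\|_1^2=\Theta(n\bar d),\qquad \|x'\|_2\leq\tau_0,\qquad \|x'\|_1\leq\tau_0\|x\|_1 .
\]
With high probability, $d_i^0\in[\bar d/2,2\bar d]$ for all $i>s$. We work on this event.

For $i>s$, we have $d_i=d_i^0+O(\tau_0x_i\|x\|_1)=d_i^0(1+O(\tau_0))$. For $i\leq s$, we have $d_i\leq2x_i\|x\|_1$, and these degrees sum to $O(\tau_0n\bar d)$. Hence $b_i=b_i^0(1+O(\tau_0))$ for $i>s$, and $b_i,b_i^0=O(x_i)$ for all $i$. Off the diagonal, the matrices $A/h-bb^\top$ and $G-b^0b^{0\top}$ are therefore bounded entrywise in absolute value by $R$, and their difference is bounded by $\Gamma$, where
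\[
R=G+Cxx^\top,\qquad \Gamma=C\big(\tau_0xx^\top+x'x^\top+xx'^\top\big).
\]
The operator norm of $R$ is $O(\bar d)$, and the nuclear norm of $\Gamma$ is $O(\tau_0\bar d)$. Thus
\begin{equation}\label{l1}
\sum_{i<j<k}|T_{ijk}-T^0_{ijk}|\leq3\tr(\Gamma R^2)=O(\tau_0\bar d^3)=o(1).
\end{equation}

Theorem 2.1 of \cite{JKL21}, specialized to an Erd\H{o}s--R\'enyi graph on $n'$ nodes with $n'p_0\to\infty$ and $p_0\log n'\to0$, states that $\sum T^0_{ijk}/\sqrt{(n'p_0)^3/6}\Rightarrow\mathcal{N}(0,1)$. Here $n'p_0=(1+o(1))\bar d$.

The number of triangles in $G$ has mean $(1+o(1))\bar d^3/6$ and variance $O(\bar d^3)$. Each triangle has $T^0_{ijk}=1+O(p_0)$. The other triples contribute $O(n\bar d^2p_0^2+n^2\bar dp_0^4+n^3p_0^6)=o(1)$ to $\sum(T^0_{ijk})^2$. Together with (\ref{l1}), this gives
\[
\|T\|_2^2:=\sum T_{ijk}^2=(1+o_P(1))\bar d^3/6,\qquad \max|T_{ijk}|=O_P(1),\qquad \mathcal{T}_n\Rightarrow\mathcal{N}(0,1).
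\]

It remains to apply the usual EL expansion \cite{O01}. The concave function $\psi(t)=\sum\log(1+tT_{ijk}/\|T\|_2)$ equals $t\mathcal{T}_n-t^2/2+o_P(1)$, uniformly on compact sets. With high probability, it therefore has an interior maximizer, which gives the Lagrange multiplier for $\mathcal{R}_n$. Hence $-2\log\mathcal{R}_n=2\max\psi=\mathcal{T}_n^2+o_P(1)$.
\qed

\subsection{Proof of Proposition \ref{need}}

(a) Given a law in Definition \ref{def}, let $B'_{ij}=B_{ij}+\zeta_{ij}(M-\E[B_{ij}|Z])/\eta$, where the $\zeta_{ij}$ are Bernoulli$(\eta)$ variables independent of each other and of everything else. The $B'_{ij}$ are nonnegative, with conditional mean $M$ and finite $q$th moments. For small $c>0$, the network $(c\xi_{ij}B'_{ij})$ has a law in $\mathcal{P}_0$. It equals $cA$ with probability at least $1-n^2\eta$. Hence $\E[\phi(A)]\leq\alpha+n^2\eta$, and we let $\eta\to0$.

(b) Given an adjacency matrix $G$, draw $Z$ and set $A_{ij}=(2G_{ij}-1)\theta_{ij}$ for $i\neq j$. Without a planted clique, this is a null law with $W=0$. Given a clique planted on $S$, it is an alternative law in which $W$ is the indicator of $S$.
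\qed

\subsection{Proof of lemmas}\label{lemmas}

\subsubsection{Proof of Lemma \ref{holder}}

Note that $2=(2-r)+q(r-1)$ and $(2-r)+(r-1)=1$. By H\"older's inequality, a summand with mean $\mu_j$ has second moment at most $\mu_j^{2-r}$. By concavity, $\sum_j\mu_j^{2-r}\leq\mu^{2-r}N^{r-1}$.
\qed

\subsubsection{Proof of Lemma \ref{core}}

Order the nodes so that $u_1\geq\dots\geq u_n$. Call $s\in[n]$ dense if $su_s^2\geq C_1\log(en/s)$, where $C_1\geq1$ is a constant chosen in Step 3. Let
\[
Q_n=\max\{su_s:\ s\text{ is dense}\}.
\]
We argue conditionally on $Z$. Write $\Sigma_h(S)=\sum_{i<j,\ i,j\in S}\min\{X_{ij}/h,1\}$. This is a sum of independent variables with values in $[0,1]$.

\medskip
{\bf Step 1:} we show that dense indices exist, that $Q_n\to\infty$, and that (\ref{lownodes}) holds. A dense index $s$ satisfies $Q_n^2\geq s^2u_s^2\geq s$. It also satisfies $s\geq\log(en/s)$, because $u_s\leq1$. Thus dense indices, when they exist, tend to infinity, and so does $Q_n$.

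Suppose $D_n=\omega(\log^2n)$. The indices that are not dense contribute at most
\[
C_1\sum_{i\leq n}\frac{\log(en/i)}{i}=O(\log^2n)=o(D_n)
\]
to $D_n$. In particular, dense indices exist. There are at most $Q_n^2$ of them, so those with $u_iQ_n\leq D_n^{1/4}$ contribute at most $D_n^{1/2}$. This proves (\ref{lownodes}).

Suppose instead that $\max_iw_i=O(\min_iw_i)$. Then $nu_n^2\geq cD_n$, so $n$ is dense for large $n$. Also $u_iQ_n\geq cD_n$ for every $i$, and the sum in (\ref{lownodes}) is eventually empty.

\medskip
{\bf Step 2:} we show that the score of an admissible core bounds $Q$ from below. The mean of $\Sigma_h(S)$ is at most $g_+v(S)^2/(2h)$. Chernoff's bound gives $\PP(\Sigma_h(S)\geq x\,|\,Z)\leq e^{-x}$ whenever $x$ is at least eight times the mean. There are at most $(en/s)^s$ sets of size $s$, and $(en/s)^s\geq en$ for $s\in[n]$. Hence, with probability at least $1-n^2(en)^{-3}$,
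\[
\Sigma_h(S)<\max\big\{4g_+v(S)^2/h,\ 4|S|\log(en/|S|)\big\}
\]
for all $h\in[n]$ and all nonempty $S$. An admissible $(h,m)$-core satisfies
\[
\Sigma_h(S)\geq m|S|/2\geq4|S|\log(en/|S|).
\]
It must therefore satisfy $v(S)^2\geq mh|S|/(8g_+)$, which gives
\begin{equation}\label{certify}
Q(S)^2\geq c\,|S|^{2-r}(mh)^r .
\end{equation}

{\bf Step 3:} we find an admissible core with a large score. Let $s$ be a dense index with $su_s=Q_n$, and take $h=\lceil(g_-v_s^2/2)^{1-r}\rceil$. Then $v_s^{2-2r}\leq h\leq Cv_s^{2-2r}$. Since $v_s^{2-2r}=u_s^{-2/q}\leq\sqrt n$, we have $h\in[n]$ for large $n$. For $i<j\leq s$, (\ref{normal}) gives
\[
\E[\min\{X_{ij},h\}|Z]\geq g_-v_s^2-h^{1-q}\geq g_-v_s^2/2 .
\]
Consequently there is $c_1\in(0,1]$, not depending on $C_1$, such that for large $n$ every $R\subset[s]$ with $|R|\geq\varepsilon s/4$ satisfies $\E[\Sigma_h(R)|Z]\geq2c_1|R|su_s^2$. By the lower Chernoff bound,
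\[
\PP\big(\Sigma_h(R)\leq c_1|R|su_s^2\,\big|\,Z\big)\leq\exp(-c_1\varepsilon C_1s/16)\leq e^{-s}
\]
if $C_1$ is large. There are at most $2^s$ such sets. So with high probability $\Sigma_h(R)>m|R|$ for all of them, where $m=\lfloor c_1su_s^2\rfloor\leq n$.

Now compute the $(h,m)$-core $S$ of $V_t$ by deleting nodes one at a time, and let $R$ be the set of deleted nodes that lie in $[s]$. Charging each pair in $R$ to the node deleted first gives $\Sigma_h(R)\leq m|R|$. Thus $|R|<\varepsilon s/4$. With high probability $|[s]\cap V_t|\geq\varepsilon s/2$, and then $|S|\geq\varepsilon s/4$. If $C_1$ is large,
\[
m\geq c_1C_1\log(en/s)-1\geq8\log\big(4en/(\varepsilon s)\big),
\]
so $S$ is admissible. Its score is at least
\[
c\,s^{2-r}\big(su_s^2v_s^{2-2r}\big)^r=c\,s^2u_s^2=c\,Q_n^2 .
\]
The score of $S_t$ is no smaller, and (\ref{certify}) gives $Q(S_t)\geq cQ_n$.
\qed

\subsubsection{Proof of Lemma \ref{weights}}

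Since $u_i\leq1$, Chebyshev's inequality gives, for each $k\in[k_0]$,
\begin{equation}\label{mass}
\sum_{i\in V_0,\,Z_i=k}u_i^2=(1-4\varepsilon)D_n/k_0+O_P(D_n^{1/2}).
\end{equation}
For the oracle weights, $y_i^2=a_i^{2q}=u_i^2$, and the lemma follows from (\ref{mass}).

Consider the estimated weights. Condition on $Z$, the partition and the entries inside each of $V_1,\dots,V_4$, and assume that the conclusion of Lemma \ref{core} holds. Every $g_{ij}$ lies in $[\kappa^{-1},\kappa]$. By Lemma \ref{holder}, the ratio of variance to squared mean is at most $C/Q_n^2$ for $X(S_1,S_2)$ and $X(S_3,S_4)$. It is at most $C/(u_iQ_n)$ for $d_{it}$ when $u_i>0$. In particular,
\begin{equation}\label{denom}
\kappa^{-2}-o_P(1)\leq\frac{X(S_1,S_2)X(S_3,S_4)}{\prod_tv(S_t)}\leq\kappa^2+o_P(1).
\end{equation}

Condition also on these two sums. The $d_{it}$ remain independent, with the same laws as before. Since $r/2\leq1$, Jensen's inequality and (\ref{denom}) give, uniformly in $i$,
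\[
\E[\hat v_i^{2r}]\leq\Big(\frac{\prod_t\E[d_{it}]}{X(S_1,S_2)X(S_3,S_4)}\Big)^{r/2}\leq(\kappa^6+o_P(1))u_i^2,
\]
where the expectations are conditional. This bound holds even for nodes whose $d_{it}$ do not concentrate, and it is the reason for using four reference sets. The sum $H_n=\sum_i\hat v_i^{2r}$ has independent terms in $[0,1]$, so its variance is at most its mean. Hence $H_n\leq(\kappa^6+o_P(1))D_n$. The same bound holds for $\lambda$, because H\"older's inequality gives $\lambda\leq H_n^{1/q}D_n^{1/r}$.

Call $i\in V_0$ good if $u_iQ_n>D_n^{1/4}$ and $d_{it}\geq(1-D_n^{-1/16})\E[d_{it}]$ for all $t$. A node that meets the first requirement fails the second with probability $O(D_n^{-1/8})$. By (\ref{lownodes}) and Markov's inequality, the sum of $u_i^2$ over the nodes of $V_0$ that are not good is $o_P(D_n)$. For good nodes, (\ref{vhat}), (\ref{denom}) and $v_i\leq1$ give $\hat v_i\geq(1-o_P(1))\kappa^{-3/2}v_i$ uniformly. Hence
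\[
y_i^2=\hat v_i^{2r-2}v_i^2\geq(1-o_P(1))\kappa^{-3}u_i^2 .
\]
Summing over the good nodes of each community and using (\ref{mass}) gives the bound on $\lambda_-$.
\qed

\subsubsection{Proof of Lemma \ref{moments}}

All expectations are conditional on $\mathcal{F}$. Let $\Omega=(y_iy_jg_{ij})_{i,j\in V_0}$, including its diagonal, and write $Y_{ij}=\Omega_{ij}+E_{ij}$ for $i\neq j$. The $E_{ij}$, $i<j$, are independent and centred. By Lemma \ref{holder} with $N=1$, we have $\E[E_{ij}^2]\leq g_+\sigma_i\sigma_j$, where $\sigma_i=a_i^2v_i^{2-r}\leq1$. H\"older's inequality gives
\begin{equation}\label{sums}
\sum_i\sigma_i^2=\sum_i(y_i^2)^{2-r}(a_i^{2q})^{r-1}\leq\lambda^{2-r}H_n^{r-1}\leq L_*,\qquad \sum_i\sigma_iy_i^2\leq L_* .
\end{equation}

{\bf Step 1:} we factorize $U_n$. For a tuple $(i_1,j_1,\dots,i_\ell,j_\ell)$, with subscripts taken modulo $\ell$, define the tetrads
\[
\Delta_t=Y_{i_ti_{t+1}}Y_{j_tj_{t+1}}-Y_{i_tj_{t+1}}Y_{j_ti_{t+1}} .
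\]
Expand $\prod_t\Delta_t$. A term that takes the second product an even number of times is a pair of $\ell$-cycles with a plus sign. Every other term is a $2\ell$-cycle with a minus sign. There are $2^{\ell-1}$ terms of each kind. Therefore
\begin{equation}\label{tetrad}
U_n=2^{1-\ell}\sum\prod_{t=1}^\ell\Delta_t,
\end{equation}
where the sum is over tuples of distinct nodes. The identity holds for any symmetric matrix in place of $Y$. It also holds when repeated nodes are allowed on both sides. A tetrad of $\Omega$ has absolute value at most
\begin{equation}\label{small}
(g_+^2-g_-^2)\,y_{i_t}y_{j_t}y_{i_{t+1}}y_{j_{t+1}}\leq2k_0^2|\rho|\,y_{i_t}y_{j_t}y_{i_{t+1}}y_{j_{t+1}} .
\end{equation}

{\bf Step 2:} we bound the mean. No pair of nodes occurs twice in a term of $U_n$, so the mean is obtained by replacing $Y$ with $\Omega$. By (\ref{tetrad}) and (\ref{small}), it is zero under $H_0$. In general, allowing repeated nodes changes it by at most
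\[
C\rho^\ell\lambda^{2\ell-2}\sum_iy_i^4\leq C\rho^\ell\lambda^{2\ell-1}.
\]
The unrestricted sum is $(\tr\Omega^\ell)^2-\tr\Omega^{2\ell}=\sum_{k\neq l}\mu_k^\ell\mu_l^\ell$. Here the $\mu_k$ are the eigenvalues of $\Pi^{1/2}J\Pi^{1/2}$, with
\[
\Pi=\operatorname{diag}(\lambda_1,\dots,\lambda_{k_0}),\qquad J=(1-\rho)\mathbf{1}\mathbf{1}^\top+\rho k_0I_{k_0}.
\]
The eigenvalues of $J$ are $k_0$ and $k_0\rho$, and $|\rho|\leq1$. The two largest singular values of $\Pi^{1/2}J\Pi^{1/2}$ are therefore at least $\lambda_-$ and $|\rho|\lambda_-$. Since $\ell$ is even, (\ref{meanU}) follows.

\medskip
{\bf Step 3:} we bound the variance. Write $U_n=\sum_Fc_FE_F$, where $E_F=\prod_{\{i,j\}\in F}E_{ij}$. The edge set $F$ is contained in a $2\ell$-cycle or in two disjoint $\ell$-cycles. Distinct $E_F$ are orthogonal.

Let $F\neq\emptyset$ have $\nu$ nodes. In a term of (\ref{tetrad}) that contributes to $c_F$, at least $\ell-|F|$ tetrads contain no edge of $F$, and each of these obeys (\ref{small}). A node $i$ of the tuple carries the factor $y_i^{2-\deg_F(i)}$. Summing over the nodes outside $F$ gives
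\[
|c_F|\leq C|\rho|^{(\ell-|F|)_+}\lambda^{2\ell-\nu}\prod_{i:\,\deg_F(i)=1}y_i .
\]
Also $\E[E_F^2]\leq g_+^{|F|}\prod_i\sigma_i^{\deg_F(i)}$. By (\ref{sums}), the sets $F$ of one isomorphism type contribute at most
\begin{equation}\label{shape}
C\rho^{2(\ell-|F|)_+}L_*^{4\ell-\nu}
\end{equation}
to the variance.

If $|F|>\ell$, then $\nu\geq\ell+1$, and (\ref{shape}) is at most $CL_*^{3\ell-1}$. If $|F|\leq\ell$ and $F$ is not an $\ell$-cycle, then $F$ is a forest and $\nu\geq|F|+1$. In this case (\ref{shape}) is at most $C(\rho^2L_*)^{\ell-|F|}L_*^{3\ell-1}$. The number of types depends only on $\ell$, so these two cases give the second term of (\ref{varU}).

Finally, let $F$ be an $\ell$-cycle. In the definition of $U_n$, it can be either of the two short cycles, each in $2\ell$ orders. Hence $0\leq c_F\leq4\ell(g_+\lambda)^\ell$. The sum of $\E[E_F^2]$ over all $\ell$-cycles is at most $(g_+L_*)^\ell/(2\ell)$. This gives the first term of (\ref{varU}).

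\medskip
{\bf Step 4:} we treat $N_n$. Its mean is at most $(g_+\lambda)^3$. Under $H_0$, the mean is at least $\lambda^3-3\lambda\sum_iy_i^4\geq\lambda^3-3\lambda^2$. Expand $N_n$ as in Step 3. A nonempty $F$ now has $\nu\in\{2,3\}$ nodes and a coefficient at most $C\lambda^{3-\nu}\prod_{\deg_F(i)=1}y_i$. By (\ref{sums}), each type contributes at most $CL_*^{6-\nu}\leq CL_*^4$ to the variance.

The constants above depend on $k_0$ only through (\ref{small}) and the bound $g_+\leq k_0$. Under $H_0$ all $g_{ij}$ equal one, so they depend only on $\ell$.
\qed

\end{document}
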